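# The worst-case Omega ratio portfolio as a function of the Wasserstein radius: a sharp speed limit and the attainable paths

Claude

*Autonomous unpublished manuscript*

**Keywords:** distributional robustness; Omega ratio; portfolio selection; solution path; Wasserstein distance

**Abstract**

Li and Xie maximize the worst-case Omega ratio over a Wasserstein ball with fixed mean, and observe that the optimal portfolio is very sensitive to the radius. We determine how sensitive it can be. We use the Euclidean Wasserstein distance of order $p\in(1,\infty)$, fix the mean at the benchmark mean, and assume that the feasible portfolios form a compact convex set on which the expected return exceeds the threshold. Let $m$ be the vector of expected excess returns. As a function of the logarithm of the radius, the direction $u$ of the optimal portfolio satisfies $\|\dot u\|^2\le (p-1)/4+(\log m^\top u)^{\displaystyle\cdot}$ almost everywhere. Conversely, every continuously differentiable feasible curve that satisfies this strictly is locally the solution path of some benchmark. We also characterize the finite sequences of portfolios that can be optimal at increasing radii. The optimum can alternate between two portfolios any number of times, so the model is in general not equivalent to a nominal criterion plus a monotonically weighted penalty.

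## 1. Introduction

An investor who uses distributionally robust optimization (DRO) must choose the size of the ambiguity set. For a Wasserstein ball this is one number, the radius $\varepsilon$. It is rarely known accurately, so it matters how the optimal portfolio depends on it.

Li and Xie [9] studied DRO for the Omega ratio of Shadwick and Keating [15], over a Wasserstein ball with a prescribed mean. For orders $p>1$, they reduced the worst-case ratio to a two-parameter minimization. Their experiments use $p=2$ and the Euclidean norm. They report that small changes of $\varepsilon$ can change the solution greatly, that the resulting portfolios are relatively diversified, and that the problem may have merely local optima [9, Section 4]. We ask how far the formula can be simplified, and what the best general theorems behind these observations are.

Earlier work on the role of the radius mainly concerns its extreme values or models with an explicit penalty. Pflug et al. [14] and Mohajerin Esfahani and Kuhn [13] showed that mean-risk portfolios approach equal weights for large radii. Bartl et al. [2] computed the derivative of the optimizer at $\varepsilon=0$ for smooth losses with an invertible Hessian. For mean-variance and distortion criteria, the radius multiplies a norm penalty [3, 5, 10]. Wu et al. [17] identified the convex losses for which Wasserstein DRO takes either of two specific regularized forms. Meng et al. [12] bounded the loss in objective value of a shrinkage heuristic for the family of problems indexed by the radius. Worst-case constructions are known for penalized paths such as the Lasso [11]. To our knowledge, neither a sharp distribution-free speed limit nor a description of the attainable paths has been given for a Wasserstein model without a penalty form.

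We obtain three results for $1<p<\infty$ and the Euclidean norm, under the assumptions stated in the abstract and in Section 2. Write $y=w/(m^\top w)$ for the portfolio $w$ scaled to unit expected excess return.

1. **Speed (Theorem 3.1).** The direction of the optimal portfolio obeys a differential inequality, and this inequality is locally sharp. Over long ranges of radii, the direction turns by at most $\sqrt{p-1}/2$ radians per unit of $\log\varepsilon$ on average. Near the direction of $m$, every feasible curve with a smaller speed bound is a solution path, over any compact range of radii.
2. **Attainable sequences (Theorem 3.5).** Feasible portfolios $w_1,\dots,w_K$ are optimal at increasing radii for some benchmark if and only if $\|y_k\|^2<p\,y_j^\top y_k$ for all $j<k$. In particular, the optimum can cycle.
3. **Two radii (Theorem 3.7).** The angle $\varphi$ between the optimal portfolios at $\varepsilon_1<\varepsilon_2$ satisfies $\cos\varphi>\varepsilon_1/\varepsilon_2$. No better bound holds uniformly in the mean vector.

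Cycling rules out an equivalent model of the form "nominal criterion plus monotonically weighted penalty", even if both terms may depend arbitrarily on the benchmark. This differs from the impossibility results in [17], where the penalty is specified in advance. Our method, which compares optimality conditions in pairs and then builds an instance that rationalizes the given choices, is in the spirit of Afriat [1]. The extremal benchmarks are designed for the purpose, and we make no claim about typical market data.

Section 2 writes the worst-case ratio as the value of a game. Section 3 proves the three theorems. Section 4 gives an example that can be checked by hand.

Throughout, $1<p<\infty$, $p'=p/(p-1)$, $\|\cdot\|$ is the Euclidean norm and $x_\pm=\max(\pm x,0)$. We write $\mathcal P_p(\mathbb R^d)$ for the distributions with finite $p$th moment and $W_p$ for the Wasserstein distance. An *empirical distribution* is one with finite support and rational probabilities.

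## 2. Worst-case Omega ratio

Fix a threshold $c\in\mathbb R$ and a mean vector $\mu\in\mathbb R^d$, and put $m=\mu-c\mathbf 1$. Let $\mathbb W$ be a nonempty compact convex subset of $\{w:\mathbf 1^\top w=1\}$ on which $m^\top w>0$. This is the strict form of the return condition in [9, Theorem 3.5]. The main example is the simplex of long-only portfolios, when all $m_i>0$.

A *benchmark* is a distribution $F\in\mathcal P_p(\mathbb R^d)$ with mean $\mu$. For a return vector $X$, put $R=X-c\mathbf 1$, so that $w^\top X-c=w^\top R$ on $\mathbb W$. Expectations without a superscript are taken under $F$.

**Definition 2.1** (Li and Xie [9]). For $\varepsilon>0$, let $\mathcal S_\varepsilon=\{G\in\mathcal P_p(\mathbb R^d):W_p(G,F)\le\varepsilon,\ \mathbb E^G[X]=\mu\}$. The robust portfolio problem is

$$\max_{w\in\mathbb W}\ \underline\Omega(w,\varepsilon),\qquad \underline\Omega(w,\varepsilon)=\inf_{G\in\mathcal S_\varepsilon}\frac{\mathbb E^G[(w^\top R)_+]}{\mathbb E^G[(w^\top R)_-]}.\tag{1}$$

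We use the Charnes–Cooper change of variables $y(w)=w/(m^\top w)$, which is standard for Omega ratios [4, 7]. It is a homeomorphism from $\mathbb W$ onto a compact convex subset $\mathbb Y$ of $\{y:m^\top y=1\}$. Define

$$\kappa(q)=\big(q^{1-p}+(1-q)^{1-p}\big)^{-1/p}\quad(0<q<1),\qquad\kappa(0)=\kappa(1)=0,$$

$$\mathcal K=\big\{(-\mathbb E[ZR],\ \mathbb E[Z]):\ Z\text{ is a Borel function of }R\text{ with values in }[0,1]\big\},$$

$$L_\varepsilon(y;a,q)=a^\top y+\varepsilon\kappa(q)\|y\|.$$

Up to a sign, $\mathcal K$ is the lift zonoid of $R$ [8]. It is convex and compact, being a weak\*-continuous linear image of an order interval in $L^\infty$.

The first part of the next theorem is a primal counterpart of [9, Theorem 3.5(ii)], and we regard it as preliminary. For $p=2$, the factor $\kappa(q)=\sqrt{q(1-q)}$ also appears in [2] as a first-order sensitivity.

**Theorem 2.2.** *Let $F$ be a benchmark and $\varepsilon>0$.*

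*(i) For $w\in\mathbb W$, we have $\underline\Omega(w,\varepsilon)=1+1/D(y(w),\varepsilon)$, where*

$$D(y,\varepsilon)=\max_{(a,q)\in\mathcal K}L_\varepsilon(y;a,q)>0.\tag{2}$$

*(ii) Problem (1) has a unique solution $w(\varepsilon)$ and no other local maximizer. The function $L_\varepsilon$ has a saddle point on $\mathbb Y\times\mathcal K$, and every saddle point $(y;a,q)$ satisfies $y=y(w(\varepsilon))$ and $0<q<1$.*

We first record the properties of $\kappa$ that we need.

**Lemma 2.3.** *The functions $\kappa^{p'}$ and $\kappa$ are continuous and concave on $[0,1]$, and $\kappa'>0$ on $(0,1/2)$. As $q\downarrow0$,*

$$\frac{\kappa(q)}{q^{1/p'}}\to1,\qquad\frac{q\kappa'(q)}{\kappa(q)}\to1-\frac1p,\qquad\frac{\kappa(q)\kappa''(q)}{\kappa'(q)^2}\to-\frac1{p-1}.\tag{3}$$

*Proof.* The function $\kappa^{p'}$ is a multiple of the power mean of $q$ and $1-q$ with exponent $1-p<0$, so it is concave. Hence $\kappa$ is concave too. The sign of $\kappa'$ follows by differentiation. Finally, $\kappa(q)=q^{1/p'}h(q)$ with $h(q)=(1+(q/(1-q))^{p-1})^{-1/p}$. Each of $h-1$, $qh'$ and $q^2h''$ is $O(q^{p-1})$, which gives (3). □

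*Proof of Theorem 2.2.* (i) Put $y=y(w)$. Since $\mathbb E^G[y^\top R]=1$, the ratio in (1) equals $1+1/\mathbb E^G[(y^\top R)_-]$. We show that the supremum of $\mathbb E^G[(y^\top R)_-]$ is the maximum in (2).

For $G\in\mathcal S_\varepsilon$, an optimal coupling represents the excess return under $G$ as $R+\xi$, where $\mathbb E[\xi]=0$ and $\mathbb E\|\xi\|^p\le\varepsilon^p$. Let $A=\{y^\top(R+\xi)<0\}$, $q=\mathbb P(A)$ and $Z=\mathbb P(A\mid R)$. Then

$$\mathbb E[(y^\top(R+\xi))_-]=-\mathbb E[Zy^\top R]+e,\qquad e:=-\mathbb E[1_Ay^\top\xi]=\mathbb E[1_{A^c}y^\top\xi].$$

If $q\in\{0,1\}$, then $e=0$. Otherwise, Jensen's inequality on $A$ and on $A^c$ gives

$$(\varepsilon\|y\|)^p\ge\mathbb E|y^\top\xi|^p\ge|e|^p\big(q^{1-p}+(1-q)^{1-p}\big).$$

In both cases $e\le\varepsilon\kappa(q)\|y\|$.

Conversely, given $Z$ with $q=\mathbb E[Z]\in(0,1)$, enlarge the probability space to carry an event $A$ with $\mathbb P(A\mid R)=Z$. Set

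$$\xi=\varepsilon\kappa(q)\Big(\frac{1_{A^c}}{1-q}-\frac{1_A}{q}\Big)\frac y{\|y\|}.$$

Then $\mathbb E[\xi]=0$, $\mathbb E\|\xi\|^p=\varepsilon^p$, and

$$\mathbb E[(y^\top(R+\xi))_-]\ge-\mathbb E[1_Ay^\top(R+\xi)]=-\mathbb E[Zy^\top R]+\varepsilon\kappa(q)\|y\|.$$

For $q\in\{0,1\}$, take $\xi=0$. Finally, the constant $Z=q$ gives $D(y,\varepsilon)\ge-q+\varepsilon\kappa(q)\|y\|$, which is positive for small $q$ by (3).

(ii) The function $L_\varepsilon$ is continuous, convex in $y$ and concave in $(a,q)$, and both sets are compact and convex. By the minimax theorem [16], it has a saddle point $(y;a,q)$, whose value is positive by (i). If $q=0$ or $q=1$, then $a=0$ or $a=-m$, and the value would be $0$ or $-1$. Thus $0<q<1$.

Every minimizer of $D(\cdot,\varepsilon)$ also minimizes $L_\varepsilon(\cdot;a,q)$. The latter is strictly convex on $\mathbb Y$, because $\mathbb Y$ lies in a hyperplane that misses the origin. So the minimizer is unique. Since $D(\cdot,\varepsilon)$ is convex, it has no other local minimizer. □

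**Remark 1.** For $p=1$, the same argument applies with $\kappa=1/2$ on $(0,1)$ and a supremum in (2). It gives $D(y,\varepsilon)=\mathbb E[(y^\top R)_-]+\varepsilon\|y\|/2$. This should replace the expression in [9, Theorem 3.5(i)], which equals $1$ for all small $\varepsilon$. So the model of order one is an ordinary penalized problem. We show below that models of higher order are not.

## 3. Portfolio selection under a varying radius

### 3.1. Speed of the optimal portfolio

Let $\mathbb U=\{w/\|w\|:w\in\mathbb W\}$. A feasible portfolio is determined by its direction in $\mathbb U$, and $m^\top u$ is bounded away from zero on $\mathbb U$. Put

$$u(t)=\frac{w(e^t)}{\|w(e^t)\|},\qquad t\in\mathbb R.$$

A dot denotes differentiation with respect to $t$.

**Theorem 3.1.** *(i) For every benchmark, $u$ is Lipschitz on $\mathbb R$. At every point where it is differentiable,*

$$\|\dot u(t)\|^2\le\frac{p-1}{4}+\frac{\mathrm d}{\mathrm dt}\log\big(m^\top u(t)\big).\tag{4}$$

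*(ii) Let $\tilde u$ be a continuously differentiable curve in $\mathbb U$, defined near $t_0$, that satisfies (4) strictly at $t_0$. Then there is a compactly supported benchmark for which $u=\tilde u$ in a neighborhood of $t_0$.*

*(iii) Let $0<v<\sqrt{p-1}/2$. There is $\delta>0$, depending only on $p$ and $v$, with the following property. Let $J$ be any compact interval, and let $\tilde u:J\to\mathbb U$ be $v$-Lipschitz and make an angle of at most $\delta$ with $m$ throughout $J$. Then there is a compactly supported benchmark for which $u=\tilde u$ on $J$.*

The proof uses three lemmas. The first compares the solutions at two radii. Define

$$\psi(\rho)=\frac\rho p+\frac{\rho^{1-p'}}{p'},\qquad\rho>0.$$

The function $z\mapsto\psi(e^z)$ is strictly convex, has its minimum $1$ at $z=0$, and satisfies

$$\psi(e^z)=1+\frac{z^2}{2(p-1)}+O(|z|^3)\qquad(z\to0).\tag{5}$$

**Lemma 3.2.** *Let $0<\varepsilon_1<\varepsilon_2$. Put $x=\varepsilon_1/\varepsilon_2$ and $n_k=\|y(w(\varepsilon_k))\|$, and let $C$ be the cosine of the angle between $w(\varepsilon_1)$ and $w(\varepsilon_2)$. There is $\rho>0$ such that*

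$$n_2\big(\psi(\rho)-xC\big)\le n_1\rho\big(C-x\psi(1/\rho)\big).\tag{6}$$

*In particular, $C>x\psi(1/\rho)\ge x$.*

*Proof.* Let $(y_k;a_k,q_k)$ be a saddle point at $\varepsilon_k$, with value $V_k$. Put $\kappa_k=\kappa(q_k)>0$ and $u_k=y_k/n_k$. Let $\{j,k\}=\{1,2\}$.

The point $y_j$ minimizes $L_{\varepsilon_j}(\cdot;a_j,q_j)$ on $\mathbb Y$. The first-order condition $(a_j+\varepsilon_j\kappa_ju_j)^\top(y_k-y_j)\ge0$ reads

$$a_j^\top y_k\ge V_j-\varepsilon_j\kappa_jn_kC.\tag{7}$$

The point $(a_k,q_k)$ maximizes $L_{\varepsilon_k}(y_k;\cdot)$ on $\mathcal K$. Since $\mathcal K$ is convex and $\kappa^{p'}$ is concave, for $0\le\theta\le1$ we have

$$V_k\ge\big((1-\theta)a_k+\theta a_j\big)^\top y_k+\varepsilon_kn_k\big((1-\theta)\kappa_k^{p'}+\theta\kappa_j^{p'}\big)^{1/p'},$$

with equality at $\theta=0$. The derivative of the right side at $\theta=0$ is therefore nonpositive. As $a_k^\top y_k=V_k-\varepsilon_kn_k\kappa_k$, this means

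$$V_k\ge a_j^\top y_k+\varepsilon_kn_k\kappa_j\psi(\kappa_k/\kappa_j).\tag{8}$$

Combining (7) and (8) gives

$$V_k-V_j\ge n_k\kappa_j\big(\varepsilon_k\psi(\kappa_k/\kappa_j)-\varepsilon_jC\big).$$

Add the two instances of this inequality and divide by $\kappa_1\varepsilon_2$. The result is (6) with $\rho=\kappa_2/\kappa_1$. The left side of (6) is positive, which proves the last assertion. □

The second lemma certifies that a given portfolio is optimal.

**Lemma 3.3.** *Let $w\in\mathbb W$, $u=w/\|w\|$ and $\varepsilon>0$. Suppose that an event $A$ of probability $q\in(0,1)$ satisfies:*

*(a) $\varepsilon\kappa(q)u-\mathbb E[R1_A]=Vm$ for some $V\in\mathbb R$;*

*(b) almost surely, $u^\top R\le\varepsilon\kappa'(q)$ on $A$ and $u^\top R\ge\varepsilon\kappa'(q)$ on $A^c$.*

*Then $w(\varepsilon)=w$ and $\underline\Omega(w,\varepsilon)=1+1/V$.*

*Proof.* For any $Z$ with values in $[0,1]$, the concavity of $\kappa$ gives

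$$-\mathbb E[Zu^\top R]+\varepsilon\kappa(\mathbb E[Z])\le\mathbb E\big[Z(\varepsilon\kappa'(q)-u^\top R)\big]+\varepsilon\big(\kappa(q)-q\kappa'(q)\big).$$

By (b), the right side is largest for $Z=1_A$. By (a), it then equals $Vm^\top u$. Since $y(w)=u/(m^\top u)$, we obtain $D(y(w),\varepsilon)\le V$.

On the other hand, taking $Z=\mathbb P(A\mid R)$ shows that every $y\in\mathbb Y$ satisfies

$$D(y,\varepsilon)\ge V+\varepsilon\kappa(q)(\|y\|-u^\top y)\ge V.\qquad\square$$

The third lemma builds one benchmark in which many such certificates hold at once, using nested events.

**Lemma 3.4.** *Let $0<q_-<q_+<1$, and let $a:[q_-,q_+]\to\mathbb R^d$ be Lipschitz. Let $(\varepsilon_i,u_i,q_i)_{i\in I}$ be a family with bounded $\varepsilon_i>0$, $u_i\in\mathbb U$ and $q_i\in[q_-,q_+]$. Suppose that for each $i$:*

*(a) $a(q_i)+\varepsilon_i\kappa(q_i)u_i$ is a multiple of $m$;*

*(b) $H_i(q):=u_i^\top a(q)+\varepsilon_i\kappa'(q_i)q$ is nondecreasing on $[q_-,q_i]$ and nonincreasing on $[q_i,q_+]$.*

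*Then there is a compactly supported benchmark for which $w(\varepsilon_i)$ has direction $u_i$ for every $i$. If $a$ is piecewise linear and its breakpoints, including $q_\pm$, are rational, the benchmark can be taken to be empirical.*

*Proof.* For $M>0$, define $\bar a=a+Mm$ on $[q_-,q_+]$. Set $\bar a(0)=0$ and $\bar a(1)=-m$, and interpolate linearly on the two remaining intervals. Let $U$ be uniform on $(0,1)$ and put $R=-\bar a'(U)$. Then $R$ is bounded and $\mathbb E[R]=m$, so the law of $R+c\mathbf 1$ is a benchmark. It is empirical in the piecewise linear case.

Take $A_i=\{U\le q_i\}$. Since $-\mathbb E[R1_{A_i}]=a(q_i)+Mm$, condition (a) of Lemma 3.3 holds.

On $\{q_-<U<q_+\}$, we have $\varepsilon_i\kappa'(q_i)-u_i^\top R=H_i'(U)$ almost surely, so condition (b) of that lemma holds there. On the remaining events,

$$u_i^\top R=-\frac{u_i^\top a(q_-)+Mm^\top u_i}{q_-}\quad\text{if }U<q_-,$$

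$$u_i^\top R=\frac{u_i^\top a(q_+)+(M+1)m^\top u_i}{1-q_+}\quad\text{if }U>q_+.$$

As $M\to\infty$, these tend to $-\infty$ and $+\infty$ uniformly in $i$. The numbers $\varepsilon_i\kappa'(q_i)$ are bounded. Hence, for large $M$, Lemma 3.3 applies to every $i$. □

*Proof of Theorem 3.1.* (i) Apply Lemma 3.2 with $\varepsilon_k=e^{t_k}$, and write

$$\tau=t_2-t_1,\qquad\ell=\|u(t_2)-u(t_1)\|,\qquad z=\log\rho,\qquad\gamma=\log\frac{m^\top u(t_2)}{m^\top u(t_1)}=\log\frac{n_1}{n_2}.$$

Since $C=1-\ell^2/2$, inequality (6) can be rearranged as

$$\big(e^{\gamma+z}+e^{-\tau}\big)\frac{\ell^2}2+\big(\psi(e^z)-1\big)+e^{\gamma+z-\tau}\big(\psi(e^{-z})-1\big)\le\big(e^{\gamma+z}-1\big)\big(1-e^{-\tau}\big).\tag{9}$$

Let $\tau\downarrow0$. All estimates that follow are uniform in $t_1$.

Lemma 3.2 gives $\ell^2<2(1-e^{-\tau})$ and $\psi(e^{-z})<e^\tau$. Hence $\ell\to0$ and $z\to0$. Also $|\gamma|\le\Lambda\ell$, where $\Lambda=\|m\|/\min_{u\in\mathbb U}m^\top u$. By (5), inequality (9) becomes

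$$\ell^2+\frac{z^2}{p-1}\le(1+o(1))(\gamma+z)\tau.$$

As $\gamma+z\le\Lambda\ell+|z|$, it follows that $\ell+|z|=O(\tau)$. Thus $u$ is Lipschitz. Moreover,

$$\ell^2\le\gamma\tau+z\tau-\frac{z^2}{p-1}+o(\tau^2)\le\gamma\tau+\frac{p-1}4\tau^2+o(\tau^2).$$

Dividing by $\tau^2$ proves (4).

Parts (ii) and (iii) share one construction. Let $\tilde u:J\to\mathbb U$ be Lipschitz on a compact interval $J$, which we may assume is nondegenerate. Put $\sigma=(p-1)/2$. For small $\eta>0$, define an increasing smooth function $q:J\to(0,1/2)$ by

$$\kappa(q(t))=\eta e^{\sigma t}.$$

Define a Lipschitz function $a$ on $q(J)$ by

$$a(q(t))=V(t)m-\eta e^{(1+\sigma)t}\tilde u(t),\qquad V(t)=\int_{\min J}^t\frac{\eta e^{(1+\sigma)r}}{m^\top\tilde u(r)}\,\mathrm dr.$$

The family $(e^s,\tilde u(s),q(s))_{s\in J}$ satisfies condition (a) of Lemma 3.4.

To check condition (b), let $\omega(t)=t+\log\kappa'(q(t))$. We have $\dot q=\sigma\kappa(q)/\kappa'(q)$. By (3),

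$$\dot\omega=1+\sigma\frac{\kappa(q)\kappa''(q)}{\kappa'(q)^2}\longrightarrow\frac12\quad\text{uniformly on }J\text{ as }\eta\downarrow0.\tag{10}$$

For every $s$ and almost every $t$,

$$\Phi(s,t):=\frac{\partial_tH_s(q(t))}{\eta e^{(1+\sigma)t}}=\frac{m^\top\tilde u(s)}{m^\top\tilde u(t)}-(1+\sigma)\tilde u(t)^\top\tilde u(s)-\dot{\tilde u}(t)^\top\tilde u(s)+\sigma e^{\omega(s)-\omega(t)}.$$

Put

$$\Delta=\tilde u(s)-\tilde u(t),\qquad b(t)=\frac m{m^\top\tilde u(t)}-\tilde u(t).$$

Using $\tilde u(t)^\top\Delta=-\|\Delta\|^2/2$ and $\dot{\tilde u}^\top\tilde u=0$, we obtain

$$\Phi(s,t)=\big(b(t)-\dot{\tilde u}(t)\big)^\top\Delta+\frac\sigma2\|\Delta\|^2+\sigma\big(e^{\omega(s)-\omega(t)}-1\big).\tag{11}$$

Condition (b) holds if $\Phi(s,t)$ has the sign of $s-t$. It remains to verify this in each case.

(ii) Let $J$ shrink to $t_0$ and let $\eta\downarrow0$. By (10) and (11), uniformly for $s\ne t$ in $J$,

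$$\frac{\Phi(s,t)}{s-t}\longrightarrow b(t_0)^\top\dot{\tilde u}(t_0)-\|\dot{\tilde u}(t_0)\|^2+\frac{p-1}4.$$

Since $b^\top\dot{\tilde u}$ is the derivative of $\log(m^\top\tilde u)$, this limit is positive by assumption.

(iii) We have $v^2<\sigma/2$. Fix $\beta$ with $v^2/\sigma<\beta<1/2$, and choose $\delta\in(0,\pi/2)$ so small that

$$v(v+\tan\delta+\sigma\delta)<\sigma\beta e^{-2\beta\delta/v}.\tag{12}$$

This choice does not involve $J$. Given $J$, use (10) to choose $\eta$ with $\dot\omega\ge\beta$ on $J$.

Let $s\neq t$ and $r=\min(|s-t|,2\delta/v)$. Then $\|\Delta\|\le vr\le2\delta$. Also $\|b(t)\|$ is the tangent of the angle between $\tilde u(t)$ and $m$, so it is at most $\tan\delta$. The first two terms of (11) therefore have total absolute value at most

$$(v+\tan\delta+\sigma\delta)\,vr.$$

The last term has the sign of $s-t$, and its absolute value is at least

$$\sigma(1-e^{-\beta r})\ge\sigma\beta re^{-2\beta\delta/v}.$$

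By (12), the last term determines the sign of $\Phi(s,t)$. □

**Remark 2.** Put $\Gamma=\log(\max_{\mathbb U}m^\top u/\min_{\mathbb U}m^\top u)$. For long-only portfolios with equal means, $\Gamma=\frac12\log d$. Integrating (4) and applying the Cauchy–Schwarz inequality gives, for $\tau=t_2-t_1>0$,

$$\int_{t_1}^{t_2}\|\dot u(t)\|\,\mathrm dt\le\Big(\frac{p-1}4\tau^2+\Gamma\tau\Big)^{1/2}.$$

For long-only portfolios with $d\ge2$, part (iii) applies to a curve that moves back and forth near $m$ at any constant speed below $\sqrt{p-1}/2$. Hence the supremum of the left side over all benchmarks is asymptotic to $\tau\sqrt{p-1}/2$ as $\tau\to\infty$. The constant is the same in every dimension, and it equals $1/2$ for the order $p=2$ used in [9].

### 3.2. Attainable sequences of portfolios

We now leave the radii free and ask which portfolios can follow one another. Repetitions are allowed.

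**Theorem 3.5.** *Let $K\ge2$, $w_1,\dots,w_K\in\mathbb W$ and $y_k=w_k/(m^\top w_k)$. The following statements are equivalent.*

*(i) There are a benchmark and radii $0<\varepsilon_1<\dots<\varepsilon_K$ with $w(\varepsilon_k)=w_k$ for all $k$.*

*(ii) Statement (i) holds with an empirical benchmark supported on at most $K+1$ points.*

*(iii) For all $j<k$,*

$$\|y_k\|^2<p\,y_j^\top y_k.\tag{13}$$

*Proof.* Clearly (ii) implies (i).

Assume (i), and apply Lemma 3.2 to any two of the radii. Since $C\le1$ and $\psi\ge1$, inequality (6) gives

$$n_2(\psi(\rho)-x)\le n_1C\rho(1-x).$$

By the weighted arithmetic–geometric mean inequality,

$$p(\psi(\rho)-x)-\rho(1-x)=(p-1)\rho^{-1/(p-1)}+x\rho-px\ge p(x^{1/p}-x)>0.$$

Thus $n_2<p\,n_1C$, which is (13).

Assume (iii). Put $n_k=\|y_k\|$ and $u_k=y_k/n_k$, so that $m^\top u_k=1/n_k$. Let $\theta_1=0$. For $k\ge2$, condition (13) allows us to choose $\theta_k$ with

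$$\frac{n_k}p<\theta_k<\min_{j<k}u_k^\top y_j.\tag{14}$$

For a small rational $\eta>0$, let $q_k=\eta^{K+1-k}$, $\kappa_k=\kappa(q_k)$ and $\kappa_k'=\kappa'(q_k)$. By (3), $\kappa_k'(q_k-q_{k-1})/\kappa_k\to1-1/p$ as $\eta\downarrow0$. By (14), we can fix $\eta<1/2$ such that

$$\lambda_k:=\kappa_k\Big(\frac{\theta_k}{n_k}-1\Big)+\kappa_k'(q_k-q_{k-1})>0\qquad(2\le k\le K).$$

For radii still to be chosen, let $a$ be the piecewise linear function on $[q_1,q_K]$ with

$$a(q_k)=\varepsilon_k\kappa_k(\theta_km-u_k).$$

Condition (a) of Lemma 3.4 holds, and

$$H_i(q_j)=\frac{\varepsilon_j\kappa_j}{n_i}\big(\theta_j-u_j^\top y_i\big)+\varepsilon_i\kappa_i'q_j.$$

Condition (b) requires $H_i(q_j)-H_i(q_{j-1})$ to be nonnegative for $2\le j\le i$ and nonpositive for $j>i$. This difference involves only radii with index at most $\max(i,j)$, so we may choose the radii inductively.

Set $\varepsilon_1=1$. Suppose $\varepsilon_1,\dots,\varepsilon_{k-1}$ have been chosen, and let $\varepsilon_k\to\infty$. The differences with $\max(i,j)=k$ are

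$$\begin{aligned}
H_i(q_k)-H_i(q_{k-1})&=\varepsilon_k\kappa_k(\theta_k-u_k^\top y_i)/n_i+O(1)\to-\infty&&(i<k),\\
H_k(q_j)-H_k(q_{j-1})&=\varepsilon_k\kappa_k'(q_j-q_{j-1})+O(1)\to+\infty&&(2\le j<k),\\
H_k(q_k)-H_k(q_{k-1})&=\varepsilon_k\lambda_k+O(1)\to+\infty.
\end{aligned}$$

All have the required signs when $\varepsilon_k>\varepsilon_{k-1}$ is large enough.

Lemma 3.4 now gives an empirical benchmark. The function $\bar a$ in its proof has $K+1$ linear pieces, so the support has at most $K+1$ points. □

The next corollary limits how far the formula of [9] for $p>1$ can be simplified.

**Corollary 3.6.** *Suppose $\mathbb W$ has more than one point, and let $n\ge1$. There is an empirical benchmark for which no objective of either form*

$$f_0(w)+g(\varepsilon)f_1(w)\qquad\text{or}\qquad\sum_{i=0}^n\varepsilon^{\alpha_i}f_i(w)$$

*has $w(\varepsilon)$ as its unique minimizer on $\mathbb W$ for every $\varepsilon>0$. Here the real functions $f_i$, the monotone function $g$ and the real exponents $\alpha_i$ are arbitrary and may depend on the benchmark.*

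*Proof.* Since $p>1$, any sequence formed from two distinct but sufficiently close portfolios $w,w'$ satisfies (13). Apply Theorem 3.5 to an alternating sequence of length $n+2$.

The objective at $w$ minus the objective at $w'$ would then change sign at least $n+1\ge2$ times as $\varepsilon$ increases. A monotone function changes sign at most once. A sum of $n+1$ real powers changes sign at most $n$ times, by Descartes' rule of signs. □

**Remark 3.** Consider long-only portfolios with equal means. Then (13) reads $\|w_k\|^2<p\,w_j^\top w_k$. A larger radius can turn the equally weighted portfolio into $w$ exactly when $\|w\|^2<p/d$. For two assets and $p=2$, this allows every portfolio except the two single assets. In the same case, every finite sequence whose weights lie in $[1/4,3/4]$ is attainable. So diversification need not increase with the radius.

### 3.3. The largest move between two radii

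The Lipschitz constant in Theorem 3.1 depends on the mean vector. The best bound that does not depend on it is as follows.

**Theorem 3.7.** *Let $0<\varepsilon_1<\varepsilon_2$.*

*(i) For every benchmark, the angle $\varphi$ between $w(\varepsilon_1)$ and $w(\varepsilon_2)$ satisfies $\cos\varphi>\varepsilon_1/\varepsilon_2$.*

*(ii) Every $\varphi\in(0,\pi/2)$ that satisfies this inequality occurs for long-only portfolios of two assets, for some mean vector and some empirical benchmark.*

*Proof.* Part (i) is contained in Lemma 3.2.

For (ii), put $C=\cos\varphi$, $u_1=(1,0)^\top$, $u_2=(\cos\varphi,\sin\varphi)^\top$ and $m=(\eta,1)^\top$, with $\eta>0$ to be chosen. Write $\kappa_k=\kappa(q_k)$ and $\kappa_k'=\kappa'(q_k)$. Since $\varepsilon_2C>\varepsilon_1$, there are close rationals $0<q_1<q_2<1/2$ with

$$\varepsilon_2\kappa_2C>\varepsilon_1\big(\kappa_1+\kappa_1'(q_2-q_1)\big).\tag{15}$$

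Let $V=\varepsilon_2\kappa_2/\sin\varphi$, and let $a$ be linear with

$$a(q_1)=-\varepsilon_1\kappa_1u_1,\qquad a(q_2)=Vm-\varepsilon_2\kappa_2u_2.$$

Then

$$\begin{aligned}
H_2(q_2)-H_2(q_1)&=Vm^\top u_2-\varepsilon_2\kappa_2+\varepsilon_1\kappa_1C+\varepsilon_2\kappa_2'(q_2-q_1),\\
H_1(q_2)-H_1(q_1)&=V\eta-\varepsilon_2\kappa_2C+\varepsilon_1\big(\kappa_1+\kappa_1'(q_2-q_1)\big).
\end{aligned}$$

The first difference is positive because $m^\top u_2\ge\sin\varphi$. The second is negative for small $\eta$, by (15). Lemma 3.4 completes the proof. □

**Remark 4.** The largest possible angle, $\arccos(\varepsilon_1/\varepsilon_2)$, is asymptotic to $\sqrt{2\log(\varepsilon_2/\varepsilon_1)}$ as $\varepsilon_2/\varepsilon_1\downarrow1$. In the example just constructed, raising the radius by 1% can move more than 12% of the wealth from one asset to the other. This is the precise sense in which the high sensitivity reported in [9] can occur.

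## 4. A numerical example

We take $p=2$, as in the experiments of [9], with $c=0$ and two long-only assets. The benchmark is the empirical distribution of the 50 observations in Table 1. Both assets have mean 50. The last two columns use the directions $u=(4/5,3/5)^\top$ and $u'=(3/5,4/5)^\top$.

**Table 1.** *Returns in basis points.*

| Scenario | Count | Asset 1 | Asset 2 | $u^\top R$ | $u'^\top R$ |
|---|---|---|---|---|---|
| 1 | 1 | −2435 | −2449 | −3417.4 | −3420.2 |
| 2 | 4 | 15 | 56 | 45.6 | 53.8 |
| 3 | 5 | 175 | −15 | 131 | 93 |
| 4 | 40 | 100 | 120 | 152 | 156 |

Here $\kappa(q)=\sqrt{q(1-q)}$ and $\kappa'(q)=(1-2q)/(2\kappa(q))$. For the $k$th radius in Table 2, let $A$ be the union of the first $k$ scenarios. The sixth column verifies condition (a) of Lemma 3.3. Comparing the fifth column with Table 1 verifies condition (b).

**Table 2.** *Optimality certificates.*

| $\varepsilon$ | Direction | $q$ | $\kappa(q)$ | $\varepsilon\kappa'(q)$ | $Vm$ | $w(\varepsilon)$ | $\underline\Omega$ |
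|---|---|---|---|---|---|---|---|
| 10 | $u$ | 1/50 | 7/50 | 240/7 | (49.82, 49.82) | (4/7, 3/7) | 2.004 |
| 50 | $u'$ | 1/10 | 3/10 | 200/3 | (56.5, 56.5) | (3/7, 4/7) | 1.885 |
| 200 | $u$ | 1/5 | 2/5 | 150 | (94, 94) | (4/7, 3/7) | 1.532 |

As the radius grows, the unique optimal portfolio favors the first asset, then the second, and then returns exactly to its initial weights. By the argument of Corollary 3.6, no model with a monotonically weighted penalty has these three unique solutions.
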